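# Recognizing an approximate Schur-form restricted singular value decomposition is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Kogbetliantz iteration for the restricted singular value decomposition drives upper-triangular $n\times n$ matrices $A$, $B$, and $C$ towards a Schur form, in which $CA^{-1}B$ is diagonal. We ask whether one can tell when it has arrived. For $B=I$, the row-parallelism test of Bai and Demmel determines the distance to a Schur form within a factor $\mathcal O(\sqrt n)$. We show that no comparable test exists for triplets unless $\mathrm P=\mathrm{NP}$, even when $A=I$. There is an absolute constant $\delta_0>0$ such that, for every fixed $\gamma\in(0,1)$ and matrices of spectral norm at most one, it is NP-hard to distinguish distance at most $2^{-n^{1-\gamma}}$ from distance greater than $\delta_0$. This threshold is nearly sharp. We prove a Hölder bound with exponent $1/(2n+2)$, free of condition numbers, for the distance to a (not necessarily triangular) triplet with diagonal $CA^{-1}B$. For $A=I$, it gives a polynomial-time test that accepts every triplet within $2^{-\mathcal O(n)}$ of a Schur form and certifies any fixed backward error for the singular vectors. Explicit triplets show that the order $1/n$ of the exponent is optimal.

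## 1. Introduction

The restricted singular value decomposition (RSVD) extends the singular value decomposition to a matrix triplet $(A,B,C)$; see Zha [17] and De Moor and Golub [6]. If $A$ is nonsingular, then it amounts to an SVD of $CA^{-1}B$. The case $B=I$ is the quotient SVD (QSVD), and the case $A=I$ is the product SVD (PSVD). Implicit Kogbetliantz iterations exist for all three: see Paige [11] and Bai and Demmel [2] for the QSVD, Heath et al. [8] for the PSVD, and Zha [18] and Zwaan [19] for the RSVD. They apply rotations to triangular factors and never form the product. Zwaan calls the target of his iteration the Schur-form RSVD.

Much of the appeal of these methods comes from the backward stability of orthonormal transformations; see, e.g., Drmač [7, Sec. 4.5]. But stable rotations only ensure that the current triplet is equivalent to a perturbed input. To stop, we also need to know that the current triplet is close to a Schur form.

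For the QSVD, Bai and Demmel [2, Sec. 4] check whether corresponding rows of the two matrices are nearly parallel. Small normwise roundoff errors cannot keep this condition from being met, and meeting it guarantees a small backward error. Zwaan [19, Sec. 4.1] points out that criteria based on the relative size of the off-diagonal entries, such as that of Demmel and Veselić [5], may never be met by an implicit method. He sees no evident extension of row parallelism to triplets, and uses a heuristic based on the $2\times2$ pivots.

We ask whether any efficient test for triplets can have both properties of the test for pairs. More precisely, we ask how many correct bits such a test must demand before it can guarantee a fixed backward error. For pairs, $\mathcal O(\log n)$ bits suffice, as we recall in Section 2. For triplets of matrices with norm at most one and $\kappa=\|A^{-1}\|$, there are three main results.

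The first result, in Section 3.1, bounds the backward error of the singular vectors by $5r^{1/(2n+2)}$, where $r$ is the norm of the off-diagonal part of $CA^{-1}B$. It follows that $\mathcal O(n+\log\kappa)$ bits suffice. The second result, in Section 3.2, is that the exponent cannot exceed $1/(n-4)$ for even $n\ge6$. The same example shows that Zwaan's convergence measure can be exponentially small at a constant distance from every Schur form. The third result, in Section 4, is that no polynomial-time test does much better than the residual. Unless $\mathrm P=\mathrm{NP}$, demanding $n^{1-\gamma}+\frac12\log_2\kappa$ bits does not suffice to guarantee a certain constant backward error. This holds for $A=I$ too, so the QSVD and the PSVD behave very differently.

The closest earlier work appears to be that of Tunçel, Vavasis, and Zhou [16], who build on Peeters [13]. They prove that splitting a symmetric matrix into a diagonal matrix and a low-rank positive semidefinite matrix is NP-hard, even if the error may exceed the optimum by a polynomial factor. We also encode a graph in a rank condition with unknown diagonal entries. Our condition has no symmetry or definiteness, and the main difficulty is to enforce it at an exponentially small scale against perturbations of constant size.

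Other related results are the NP-hardness of the distance to singularity in the max norm, due to Poljak and Rohn [14], and the study of nearly rank-deficient products by Stewart [15]. Behrends [3] determines where matrix multiplication fails to be locally open, which is the qualitative phenomenon behind our examples. See Noferini and Poloni [10] for a survey of matrix nearness problems.

All matrices below are real. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for the $k$th largest singular value, and $\mathbf e_i$ for the $i$th canonical basis vector. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero, and $[X;\,Y]$ denotes vertical stacking. Blocks of partitioned matrices may be empty.

## 2. Background and theory

The preprocessing phase of [19, Sec. 3] reduces a general input to square upper-triangular matrices with a nonsingular $A$. We therefore restrict our attention to square matrices.

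**Definition 2.1.** A *triplet* $(A,B,C)$ consists of three $n\times n$ matrices with $n\ge2$ and $A$ nonsingular. It is

- *normalized* if $\|A\|,\|B\|,\|C\|\le1$;
- *triangular* if all three matrices are upper triangular;
- *diagonalized* if $CA^{-1}B$ is diagonal;
- a *Schur form* if it is triangular and diagonalized.

The distance between two triplets is $\max\{\|A-A'\|,\|B-B'\|,\|C-C'\|\}$. We let $\omega$ denote the infimum of the distances from $(A,B,C)$ to the diagonalized triplets, and $\omega_\triangle\ge\omega$ the infimum of the distances to the Schur forms.

As is usual for Kogbetliantz methods, the signs and the order of the diagonal entries are free.

Suppose that the iteration has transformed an input $(A_0,B_0,C_0)$ into $(P^TA_0Q,\,P^TB_0U,\,V^TC_0Q)$, with orthonormal $P$, $Q$, $U$, and $V$. Then $\omega_\triangle$ of the latter triplet is the backward error of all four transformations, and $\omega$ is the backward error of the singular vectors $U$ and $V$ alone. Scaling the three matrices does not affect the transformations, so it suffices to consider normalized triplets.

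**Definition 2.2.** An *$(\varepsilon,\delta)$-test* is an algorithm that takes a normalized triangular triplet with rational entries, accepts it if $\omega_\triangle\le\varepsilon$, and rejects it if $\omega>\delta$. The tolerance $\varepsilon$ may depend on $n$ and $\|A^{-1}\|$.

The first requirement says that normwise errors of size $\varepsilon$ in a Schur form cannot prevent termination. The second says that termination guarantees a backward error of at most $\delta$. In each requirement we use the distance that asks least of the test.

The next proposition is a quantitative form of the argument of Bai and Demmel [2]. We include it for comparison.

**Proposition 2.3 (Row parallelism).** *Let $(A,B,C)$ be normalized and triangular with $B$ nonsingular, and let $\nu=\max_i\sigma_2([\mathbf e_i^TB^{-1}A;\ \mathbf e_i^TC])$. Then*
$$
\frac{\nu}{5\|B^{-1}\|^2}\le\omega\le\omega_\triangle\le\sqrt n\,\nu .
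$$

*Proof.* Replace each pair of rows by its best rank-one approximation, which preserves zero columns. This gives diagonal $D_\alpha$ and $D_\gamma$ and an upper-triangular $R$ such that $\|B^{-1}A-D_\alpha R\|_F$ and $\|C-D_\gamma R\|_F$ are at most $\sqrt n\,\nu$. After an arbitrarily small change, $D_\alpha$ and $R$ are nonsingular, and then $(BD_\alpha R,B,D_\gamma R)$ is a Schur form. This proves the upper bound.

For the lower bound, let $\beta=\|B^{-1}\|\ge1$, and let $(A',B',C')$ be a diagonalized triplet at distance $\mu$. If $\mu>1/(2\beta)$, then $\nu\le1\le5\beta^2\mu$. Otherwise $\|B'^{-1}\|\le2\beta$, and
$$
\|B'^{-1}A'-B^{-1}A\|=\|B'^{-1}((A'-A)-(B'-B)B^{-1}A)\|\le4\beta^2\mu .
$$
Corresponding rows of $B'^{-1}A'$ and $C'$ are parallel, so that $\nu\le4\beta^2\mu+\mu\le5\beta^2\mu$. ∎

Transposing the matrices and reversing the order of the indices gives the same result with $B$ and $C$ interchanged. Hence, difficulties can arise only when both $B$ and $C$ are ill conditioned.

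## 3. The off-diagonal residual

### 3.1. A bound without condition numbers

The simplest measure of convergence is the residual $r=\|\operatorname{off}(CA^{-1}B)\|$. It controls $\omega$, but only with a small exponent.

**Theorem 3.1 (Residual bound).** *Every normalized triplet satisfies*
$$
\omega\le5\,r^{1/(2n+2)} .
$$
*Conversely, if $\kappa=\|A^{-1}\|$ and $\omega<1/(2\kappa)$, then $r\le14\kappa^2\omega$.*

*Proof.* Let $M=CA^{-1}B$ and $\eta=r^{1/(2n+2)}$. Replacing $C$ by zero shows that $\omega\le1$, so we may assume that $0<\eta\le1/5$.

One of the $n+1$ intervals $[\eta^{2k+2},\eta^{2k})$, for $k=0,\dots,n$, contains none of the numbers $|m_{ii}|$. Let $s=\eta^{2k}\le1$ for this $k$, and note that $r\le\eta^2s$. After applying the same permutation to the columns of $B$ and the rows of $C$, we can write
$$
B=[B_1\ B_2],\qquad C=[C_1;\,C_2],\qquad M_{ij}=C_iA^{-1}B_j .
$$
Here, the diagonal entries of $M_{11}$ have magnitude at least $s$, and those of $M_{22}$ have magnitude less than $\eta^2s$. We will keep the former and set the latter to zero.

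Let $D_1$ be the diagonal part of $M_{11}$, and let $q=\eta^2/(1-\eta^2)$. The matrices $M_{11}-D_1$, $M_{12}$, and $M_{21}$ have norm at most $\eta^2s$. Furthermore, $\|M_{22}\|\le2\eta^2s$ and $\|M_{11}^{-1}\|\le(1+q)/s$. It follows that
$$
C_1'=D_1M_{11}^{-1}C_1,\qquad
\widetilde C_2=C_2-M_{21}M_{11}^{-1}C_1,\qquad
\widetilde B_2=B_2-B_1M_{11}^{-1}M_{12}
$$
are within $q$ of $C_1$, $C_2$, and $B_2$, respectively. With $\widetilde A=A-B_1M_{11}^{-1}C_1$, we have
$$
C_1'A^{-1}\widetilde B_2=0,\quad
\widetilde C_2A^{-1}B_1=0,\quad
\widetilde AA^{-1}B_1=0,\quad
\widetilde AA^{-1}\widetilde B_2=\widetilde B_2. \tag{3.1}
$$
The remaining block is $S=\widetilde C_2A^{-1}\widetilde B_2=M_{22}-M_{21}M_{11}^{-1}M_{12}$, and
$$
\|S\|\le(2+q)\eta^2s,\qquad\|\widetilde A\|\le(2+q)/s .
$$

Obtain $B_2'$ from $\widetilde B_2$ by setting the singular values below $\eta$ to zero. Then $\|B_2'^\dagger\|\le1/\eta$, and $B_2'=\widetilde B_2\Pi$ with $\Pi=B_2'^\dagger B_2'$. Define
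$$
C_2'=\widetilde C_2-SB_2'^\dagger\widetilde A .
$$
By (3.1), we have $C_2'A^{-1}B_1=0$ and $C_2'A^{-1}B_2'=S\Pi-S\Pi=0$. Hence $B'=[B_1\ B_2']$ and $C'=[C_1';\,C_2']$ satisfy $C'A^{-1}B'=\operatorname{diag}(D_1,0)$. Since $q\le\min\{1/24,\eta/4\}$,
$$
\|B'-B\|\le q+\eta\le5\eta,\qquad\|C'-C\|\le2q+(2+q)^2\eta\le5\eta ,
$$
which proves the first claim.

For the converse, let $(A',B',C')$ now be any diagonalized triplet at distance $\mu\le1/(2\kappa)$. Then $\|C'A'^{-1}\|\le3\kappa$, and
$$
C'A'^{-1}B'-M=(C'-C)A^{-1}B-C'A'^{-1}(A'-A)A^{-1}B+C'A'^{-1}(B'-B)
$$
has norm at most $7\kappa^2\mu$. Removing the diagonal at most doubles the norm, so $r\le14\kappa^2\mu$. ∎

**Corollary 3.2.** *For every rational $\delta\in(0,1)$ there is a polynomial-time $(\varepsilon,\delta)$-test with*
$$
\varepsilon=\frac{(\delta/5)^{2n+2}}{14\,\|A^{-1}\|^2}.
$$

*Proof.* Compute $R=\operatorname{off}(CA^{-1}B)$ in rational arithmetic, and accept if and only if $(\delta/5)^{4n+4}I-R^TR$ is positive semidefinite. Theorem 3.1 gives both requirements of Definition 2.2. ∎

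### 3.2. Triplets with a misleading residual

All our lower bounds use triangular triplets of the form
$$
A=\begin{bmatrix}\theta I&&\\&\theta I&\\&&I\end{bmatrix},\qquad
B=\begin{bmatrix}I&0&F\\&0&0\\&&\Lambda_3\end{bmatrix},\qquad
C=\begin{bmatrix}\theta\Lambda_1&0&-G\\&0&0\\&&I\end{bmatrix}. \tag{3.2}
$$
The middle diagonal blocks have order $p\ge0$, and $0<\theta\le1$. The matrices $\Lambda_1$ and $\Lambda_3$ are diagonal with norm at most one, and $\|F\|,\|G\|\le6$.

The product $CA^{-1}B$ has diagonal blocks $\Lambda_1$, $0$, and $\Lambda_3$, and its only other nonzero block is $\Lambda_1F-G\Lambda_3$. The next lemma shows that a perturbation can cancel this block only by changing the four matrices in it or by adding a term of rank $p$.

**Lemma 3.3.** *Suppose that $(A',B',C')$ is within $\mu\le1/100$ of (3.2), and that $C'A'^{-1}B'=\operatorname{diag}(D_1,D_2,D_3)$ is diagonal. Then there exist $F'$, $G'$, and $\Lambda'$ within $10\mu$ of $F$, $G$, and $\Lambda_3$, respectively, such that*
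$$
\operatorname{rank}(D_1F'-G'D_3)\le p\qquad\text{and}\qquad\operatorname{rank}(D_3-\Lambda')\le p .
$$

*Proof.* Let $T=[I\ \ 0\ \ {-A'_{13}A_{33}'^{-1}}]$. Then $TA'=[\widehat A\ \ 0]$, where the zero is the third block column. The matrix $\widehat A$ has full row rank and $p$ more columns than rows, so its null space has dimension $p$.

Write $TB'=[\widehat B_1\ \widehat B_2\ \widehat B_3]$. Then $\|\widehat B_1-I\|\le1.1\mu$ and $\|\widehat B_3-F\|\le2.1\mu$. Define
$$
F'=\widehat B_1^{-1}\widehat B_3,\qquad
G'=-C'_{13}C_{33}'^{-1},\qquad
\Lambda'=C'_{33}A_{33}'^{-1}(B'_{33}-B'_{31}F').
$$
These matrices satisfy
$$
\|F'-F\|\le\frac{(2.1+6.6)\mu}{1-1.1\mu}\le9\mu,\qquad
\|G'-G\|\le\frac{7\mu}{1-\mu}\le8\mu .
$$
Moreover, $C'_{33}A_{33}'^{-1}$ is within $2.1\mu$ of $I$, and $B'_{33}-B'_{31}F'$ is within $7.1\mu$ of $\Lambda_3$. Thus $\|\Lambda'-\Lambda_3\|\le10\mu$.

Given a vector $\mathbf y$, let $\mathbf z=[-F'\mathbf y;\,0;\,\mathbf y]$ and $\mathbf x=A'^{-1}B'\mathbf z$. Since $TA'\mathbf x=TB'\mathbf z=0$, the vector $[\mathbf x_1;\,\mathbf x_2]$ lies in the null space of $\widehat A$. It therefore vanishes for all $\mathbf y$ in a subspace of codimension at most $p$.

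For these $\mathbf y$, the equations $C'\mathbf x=\operatorname{diag}(D_1,D_2,D_3)\mathbf z$ and $A'\mathbf x=B'\mathbf z$ give
$$
C'_{13}\mathbf x_3=-D_1F'\mathbf y,\qquad
C'_{33}\mathbf x_3=D_3\mathbf y,\qquad
A'_{33}\mathbf x_3=(B'_{33}-B'_{31}F')\mathbf y .
$$
Eliminating $\mathbf x_3$ yields $D_1F'\mathbf y=G'D_3\mathbf y$ and $D_3\mathbf y=\Lambda'\mathbf y$. ∎

The first rank condition is homogeneous in $D_1$ and $D_3$. It therefore constrains even those diagonal entries that are far smaller than $\mu$. We use this to show that the exponent in Theorem 3.1 has the right order.

**Proposition 3.4.** *For every even $n\ge6$ and $0<\lambda\le1$, there is a triangular triplet with $A=I$ and $\|B\|,\|C\|\le4$ such that $r=2\lambda^{n-4}$ and $\omega\ge\lambda/100$.*

*Proof.* Take $p=0$ and $\theta=1$ in (3.2). Label the indices of the first block with $2,4,\dots,n$, and those of the third block with $1,3,\dots,n-1$. Let the entry of $\Lambda_1$ or $\Lambda_3$ with label $k$ be $\lambda_k=\lambda^{\min\{k-1,\,n-4\}}$.

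For $k=1,\dots,n-1$, let $i$ be the even and $j$ the odd member of $\{k,k+1\}$, and set
$$
f_{ij}=\lambda_j/\lambda_k,\qquad g_{ij}=\lambda_i/\lambda_k .
$$
These entries lie in $\{\lambda,1\}$. Set $f_{n,n-3}=1$ and $g_{n,n-3}=-1$, and let all other entries be zero. Every row and column has at most three nonzeros, so $\|F\|,\|G\|\le3$. The only nonzero entry of $\Lambda_1F-G\Lambda_3$ has labels $(n,n-3)$ and equals $2\lambda^{n-4}$.

Suppose that there is a diagonalized triplet at distance $\mu<\lambda/100$, with diagonal entries $d_k$. Lemma 3.3 gives $|d_1-1|\le10\mu$ and $d_if'_{ij}=g'_{ij}d_j$ for all $i$ and $j$. The nonzero entries of $F$ and $G$ keep their signs in $F'$ and $G'$. Starting from $d_1>0$, we find successively that all $d_k$ are positive. This contradicts $d_nf'_{n,n-3}=g'_{n,n-3}d_{n-3}$. ∎

Dividing $B$ and $C$ by four and letting $\lambda\to0$ shows that the exponent in Theorem 3.1 cannot exceed $1/(n-4)$, even with a constant that depends on $n$. With $\lambda=1/2$ and $n=60$, the proposition gives $r=2^{-55}$ while $\omega\ge1/200$.

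**Remark 3.5.** For $A=I$, the convergence measure of [19, Sec. 4.1] is
$$
\rho_{ij}=\frac{|m_{ij}|}{\|\mathbf e_1^TC_{ij}\|\,\|B_{ij}\mathbf e_2\|},
$$
where $B_{ij}$ and $C_{ij}$ are the current $2\times2$ pivots. In the example above, put the labels $n$ and $n-3$ first in their blocks. In a row-cyclic cycle, the pivots before $(1,n/2+1)$ are diagonal and need no rotation. At that pivot, both norms in the denominator are at least one, and afterwards the product is diagonal. Hence, in exact arithmetic, all $\rho_{ij}\le2\lambda^{n-4}$.

Zwaan's algorithm performs the rotation regardless of $\rho_{ij}$, so it does diagonalize this triplet. A variant that skips pivots with small $\rho_{ij}$ would not.

## 4. The complexity of convergence tests

Proposition 3.4 defeats particular tests. To defeat all polynomial-time tests, we replace the sign conflict at the end of the chain by a vertex cover problem, with $p$ as the size of the cover. A correction of rank $p$ could break a single chain, so we also widen the chain and mix its entries in every step.

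### 4.1. Vertex covers

Let $\tau$ denote the smallest size of a vertex cover of a graph. We use the following consequence of the PCP theorem [1, 12]; see Berman and Karpinski [4] for degree three.

**Theorem 4.1 ([1, 4, 12]).** *There is a constant $\xi\in(0,1)$ with the following property. Given a graph with $v$ vertices and maximum degree at most three, and an integer $1\le p\le v$, it is NP-hard to distinguish $\tau\le p$ from $\tau\ge p+\xi v$.*

The next lemma connects covers to approximate null spaces. Its proof uses the determinantal distribution associated with a subspace; see, e.g., Lyons [9].

**Lemma 4.2.** *Consider a graph with $v$ vertices. Let $K$ have one row for each edge, and let the row for $\{u,w\}$ be a unit vector supported on the columns $u$ and $w$. If $X\in\mathbb R^{v\times(v-p)}$ has orthonormal columns, then*
$$
\tau\le p+\|KX\|_F^2 .
$$

*Proof.* Let $X_J$ consist of the rows of $X$ indexed by $J$. Choose a random set $J$ of $v-p$ vertices with probability $\det(X_J)^2$. For $T=\operatorname{diag}(t_1,\dots,t_v)$, the Cauchy–Binet formula gives
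$$
\sum_J\det(X_J)^2\prod_{u\in J}(1+t_u)=\det(X^T(I+T)X)=\det(I+TXX^T).
$$
The constant terms show that the probabilities sum to one. The coefficients of $t_ut_w$ show that an edge $e=\{u,w\}$ lies inside $J$ with probability $\det(X_eX_e^T)$.

The larger eigenvalue of $X_eX_e^T$ is at most one. The smaller is at most the squared norm of row $e$ of $KX$. Hence some $J$ contains at most $\|KX\|_F^2$ edges. The $p$ vertices outside $J$, together with one endpoint of each of these edges, form a cover. ∎

### 4.2. The triplet of a graph

Fix a rational constant $\eta>0$ with $(65\eta)^2<\xi$. Take an instance of Theorem 4.1 with vertex set $\mathcal V$ and edge set $\mathcal E$, and orient the edges arbitrarily.

Let $N$ be the smallest power of four with $N\ge v/\eta^2$, so that $p\le\eta^2N$. Let $H$ be the Sylvester–Hadamard matrix of order $N$ divided by $\sqrt N$. It is orthonormal with entries $\pm N^{-1/2}$. Let $H_{\mathcal V}$ consist of its first $v$ columns.

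For an odd integer $\ell$, introduce disjoint index sets $L_0,\dots,L_\ell$ of size $N$, which we call layers. The first block of (3.2) is indexed by the odd layers and $\mathcal E$. The middle block has order $p$. The third block is indexed by the even layers and $\mathcal V$. The diagonal entries of $\Lambda_1$ and $\Lambda_3$ are $2^{-k}$ on $L_k$, and $\lambda=2^{-\ell}$ on $\mathcal V$ and $\mathcal E$.

The nonzero blocks of $F$ and $G$ are as follows, where $1\le k\le\ell$.

| Rows | Columns | Block of $F$ | Block of $G$ |
|---|---|---|---|
| $L_k$ ($k$ odd) | $L_{k-1}$ | $H$ | $H/2$ |
| $L_{k-1}$ ($k$ even) | $L_k$ | $H/2$ | $H$ |
| $L_\ell$ | $\mathcal V$ | $H_{\mathcal V}$ | $H_{\mathcal V}$ |
| edge $(u,w)$ | $\mathcal V$ | $\mathbf e_u^T+\mathbf e_w^T$ | $\mathbf e_u^T-\mathbf e_w^T$ |

The blocks in the first line occupy disjoint rows and columns, and so do those in the second and third lines together. The edge rows form a matrix of norm at most $\sqrt6$. Therefore $\|F\|,\|G\|\le2+\sqrt6<6$ and $\|B\|,\|C\|\le7$, regardless of the graph and of $\ell$.

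**Proposition 4.3.** *If $\tau\le p$, then the triplet above can be turned into a Schur form by changing $B$ and $C$ by at most $5\sqrt{\lambda\theta}$ each, and leaving $A$ unchanged.*

*Proof.* Take a cover with exactly $p$ vertices. The matrix $\Lambda_1F-G\Lambda_3$ vanishes outside the edge rows. Its row for the edge $(u,w)$ is $2\lambda\mathbf e_w^T$, and it becomes $-2\lambda\mathbf e_u^T$ if we negate the corresponding entry of $\Lambda_1$.

Obtain $\Lambda_1'$ by negating this entry whenever $w$ is outside the cover. Then
$$
\Lambda_1'F-G\Lambda_3=2\lambda WY,
$$
where the $p$ rows of $Y$ are the canonical basis vectors of the cover. The matrix $W$ has entries in $\{0,\pm1\}$, with at most one nonzero per row and three per column. Hence $\|W\|\le\sqrt3$ and $\|Y\|=1$.

Replace the blocks $C_{11}$, $C_{12}$, and $B_{23}$ by
$$
\theta\Lambda_1',\qquad-\sqrt{2\lambda\theta}\,W,\qquad\sqrt{2\lambda\theta}\,Y,
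$$
respectively. The new triplet is triangular, and its product is $\operatorname{diag}(\Lambda_1',0,\Lambda_3)$. The changes have norm at most $2\lambda\theta+\sqrt{6\lambda\theta}\le5\sqrt{\lambda\theta}$. ∎

### 4.3. The lower bound

The converse holds for perturbations of a size that depends on neither the graph, nor $\ell$, nor $\theta$.

**Proposition 4.4.** *If the triplet of Section 4.2 has $\omega<\eta/20$, then $\tau<p+\xi v$.*

*Proof.* We may assume that $p<v$. Apply Lemma 3.3 with $\mu=\eta/20$, and denote the diagonal entries of $D_1$ and $D_3$ by $d_i$.

We first rescale the rank condition. For any $s>0$, choose angles $\phi_i\in[-\pi/4,3\pi/4)$ with $\tan\phi_i=d_i/s$. Collect them in diagonal matrices $\Phi_1$ and $\Phi_3$, and let
$$
Z_s=\sin(\Phi_1)\,F\cos(\Phi_3)-\cos(\Phi_1)\,G\sin(\Phi_3).
$$
Replacing $F$ and $G$ by $F'$ and $G'$ changes $Z_s$ by at most $20\mu=\eta$. The result is $s^{-1}\cos(\Phi_1)(D_1F'-G'D_3)\cos(\Phi_3)$, which has rank at most $p$. Thus
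$$
\sigma_{p+1}(Z_s)\le\eta\qquad\text{for every }s>0, \tag{4.1}
$$
and the same bound holds for every submatrix of $Z_s$.

Next, we show that the entries of each layer cluster around a positive number. Let
$$
\chi(t)=\frac{|t-1|}{\sqrt{2(1+t^2)}}\le1
$$
be the chordal distance from $t$ to $1$. We say that a layer $L$ is *centered at* $s>0$ if
$$
\frac1N\sum_{j\in L}\chi(d_j/s)^2\le80\eta^2 .
$$

Consider the indices $j\in L_0$ with $|d_j-1|>\eta$. The corresponding principal submatrix of $D_3-\Lambda'$ is nonsingular, because $\|\Lambda'-\Lambda_3\|\le\eta/2$. So there are at most $p\le\eta^2N$ such indices. The mean of $\chi(d_j)^2$ over $L_0$ is then at most $2\eta^2$, and $L_0$ is centered at $1$.

Suppose that $L_{k-1}$ is centered at $s$, and write $t_i=d_i/s$. The block of $Z_s$ that links $L_{k-1}$ and $L_k$ has norm at most $3/2$. By (4.1), its squared Frobenius norm is at most $\frac94p+\eta^2N\le4\eta^2N$. For both parities of $k$, this says that
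$$
\frac1{N^2}\sum_{i\in L_{k-1}}\sum_{j\in L_k}\frac{(t_i/2-t_j)^2}{(1+t_i^2)(1+t_j^2)}\le4\eta^2 . \tag{4.2}
$$
We have $\chi(t)^2\le1/10$ if and only if $t\in[1/2,2]$. Since $80\eta^2<1/20$, at least half of the indices $i\in L_{k-1}$ have $t_i\in[1/2,2]$. For one of these, the inner sum in (4.2) is at most $8\eta^2N$.

Fix this $i$, and let $s'=d_i/2>0$ and $t_j'=d_j/s'$, so that $t_j=t_it_j'/2$. The terms of the inner sum satisfy
$$
\frac{(t_i/2-t_j)^2}{(1+t_i^2)(1+t_j^2)}
\ge\frac{t_i^2}{4(1+t_i^2)}\cdot\frac{(1-t_j')^2}{1+t_j'^2}
\ge\frac{\chi(t_j')^2}{10}.
$$
Hence $L_k$ is centered at $s'$. The center may drift from its unperturbed value, but the bound on the spread does not grow. By induction, $L_\ell$ is centered at some $s>0$, which we fix from now on.

It remains to recover the cover. Let $\psi_i=\phi_i-\pi/4$. Then $|\sin\psi_i|=\chi(d_i/s)$ and $|\psi_i|\le\frac\pi2|\sin\psi_i|$. Let $\Psi=\operatorname{diag}(\psi_u)_{u\in\mathcal V}$.

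Let $Z^{(1)}$ and $Z^{(2)}$ be the submatrices of $Z_s$ with columns $\mathcal V$ and rows $L_\ell$ and $\mathcal E$, respectively. By (4.1), there is an $X\in\mathbb R^{v\times(v-p)}$ with orthonormal columns such that
$$
\|[Z^{(1)};\,Z^{(2)}]\,X\|_F\le\eta\sqrt v . \tag{4.3}
$$
The entries of $Z^{(1)}$ are $h_{iu}\sin(\psi_i-\psi_u)$. Therefore
$$
\|Z^{(1)}+H_{\mathcal V}\sin(\Psi)\|_F^2
\le\frac vN\sum_{i\in L_\ell}\psi_i^2
\le20\pi^2\eta^2v\le(15\eta)^2v .
$$
Since $H_{\mathcal V}$ has orthonormal columns, (4.3) gives $\|\sin(\Psi)X\|_F\le16\eta\sqrt v$, and so
$$
\|\Psi X\|_F\le26\eta\sqrt v . \tag{4.4}
$$

The row of $Z^{(2)}$ for the edge $e=(u,w)$ is
$$
\sin(\psi_e-\psi_u)\,\mathbf e_u^T+\cos(\psi_e+\psi_w)\,\mathbf e_w^T .
$$
Let $K$ have the unit rows $\sin(\psi_e)\,\mathbf e_u^T+\cos(\psi_e)\,\mathbf e_w^T$ instead. Row $e$ of $(K-Z^{(2)})X$ has norm at most $\|\mathbf e_u^T\Psi X\|+\|\mathbf e_w^T\Psi X\|$. Every vertex has degree at most three, so $\|(K-Z^{(2)})X\|_F^2\le6\|\Psi X\|_F^2$. With (4.3) and (4.4), we obtain
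$$
\|KX\|_F\le(1+26\sqrt6)\,\eta\sqrt v\le65\eta\sqrt v .
$$
Lemma 4.2 now gives $\tau\le p+(65\eta)^2v<p+\xi v$. ∎

Combining the two propositions gives the main result.

**Theorem 4.5 (Hardness of recognizing a Schur form).** *There is an absolute constant $\delta_0>0$ with the following property. Fix $\gamma\in(0,1)$ and a polynomial $b$ with nonnegative integer coefficients, and let $\kappa=2^{b(n)}$. For normalized triangular triplets of order $n$ with $\|A^{-1}\|=\kappa$, it is NP-hard to distinguish*
$$
\omega_\triangle\le2^{-n^{1-\gamma}}\kappa^{-1/2}\qquad\text{from}\qquad\omega>\delta_0 .
$$
*This holds even if $A$ is diagonal and every nonzero entry of the triplet is a signed power of two. For $b=0$, it holds with $A=I$.*

*Proof.* Given an instance of Theorem 4.1, let $\ell=(12N)^{\lceil1/\gamma\rceil}+1$, which is odd. The order of the triplet in Section 4.2 is
$$
n=(\ell+1)N+v+|\mathcal E|+p,
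$$
so $\ell\le n\le6\ell N$. This is polynomial in $v$, and $n^{1-\gamma}\le6\ell N/\ell^\gamma\le\ell/2$.

Take $\theta=1/\kappa$ and output the normalized triplet $(A,B/8,C/8)$. Its entries have the stated form and polynomial bit length.

If $\tau\le p$, then Proposition 4.3 shows that the output satisfies
$$
\omega_\triangle\le\sqrt{\lambda\theta}=2^{-\ell/2}\kappa^{-1/2}\le2^{-n^{1-\gamma}}\kappa^{-1/2}.
$$
If $\tau\ge p+\xi v$, then Proposition 4.4 shows that the output satisfies $\omega\ge\eta/160$, because the scaling reduces distances by a factor of at most eight. Thus $\delta_0=\eta/200$ suffices. ∎

Proposition 4.3 does not perturb $A$. The case $b=0$ therefore also covers the PSVD, in which only $B$ and $C$ may change. The theorem further excludes even a very weak analogue of Proposition 2.3.

**Corollary 4.6.** *Unless $\mathrm P=\mathrm{NP}$, there are no constants $a,c>0$ and no polynomial-time computable function $\nu$ such that*
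$$
n^{-c}\,\omega^{1/a}\le\nu\le n^c\,\omega_\triangle^{\,a}
$$
*for all normalized triangular triplets with rational entries and $A=I$.*

*Proof.* Take $\gamma=1/2$ and $b=0$ in Theorem 4.5. In the first case $\nu\le n^c2^{-a\sqrt n}$, and in the second case $\nu>n^{-c}\delta_0^{1/a}$. These ranges are disjoint for all sufficiently large $n$, and the smaller orders come from finitely many graphs. ∎

## 5. Conclusions

We determined, up to a factor $n^{\gamma}$ for arbitrarily small $\gamma>0$, how many correct bits a polynomial-time convergence test for the RSVD must demand. To guarantee a backward error $\delta$ for the singular vectors,
$$
(2n+2)\log_2(5/\delta)+2\log_2\|A^{-1}\|+4
$$
bits suffice. Unless $\mathrm P=\mathrm{NP}$, demanding $n^{1-\gamma}+\frac12\log_2\|A^{-1}\|$ bits does not suffice for $\delta=\delta_0$. For the QSVD, $\mathcal O(\log(n/\delta))$ bits are enough. Hence, the absence of a counterpart to row parallelism in [19] reflects a property of the problem, and that property is already present for a product of two matrices.

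These are worst-case, normwise results, and the constant $\delta_0$ from our proof is small. They do not show that the implicit Kogbetliantz iteration is unstable, or that the RSVD is hard to compute. They show that, at moderate precision and unless $\mathrm P=\mathrm{NP}$, an efficient and safe stopping rule must keep iterating on some triplets that have already converged normwise. A proof that such a rule terminates has to use more about the iterates than their distance to a Schur form.

Two questions about Theorem 3.1 remain open. Its optimal exponent lies between $1/(2n+2)$ and $1/(n-4)$ for even $n\ge6$, and we do not know its value. We also do not know whether a bound with an exponent of order $1/n$ holds for $\omega_\triangle$, since the perturbation in our proof need not be triangular.
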